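# When Does Superposition Beat Time Division in Over-the-Air Federated Multi-Task Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated multi-task learning (OA-FMTL) superimposes the compressed gradients of $N$ tasks and separates them by a modified turbo compressed sensing algorithm (M-Turbo-CS). We ask what this gains over time division with the same total channel uses and energy, and answer for random orthogonal compression in the large-system limit. If $\rho\,\mathrm{mmse}(\rho)$ is nondecreasing for every gradient prior, superposition gains nothing under any decoder. Every other prior admits a gain. For Bernoulli–Gaussian gradients we find the exact recovery threshold over all power allocations: time division pays the overhead of iterative decoding $N$ times, whereas superposition pays it once. We also find the price in noise. At $\epsilon$ channel uses per entry above the sparsity level, the least noise amplification is of order $\epsilon^{-1/\kappa}$, where $\kappa$ is the zero of an explicit Mellin transform.

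## I. Introduction

In the OA-FMTL framework of Ma et al. [1], edge devices send the compressed gradients of several learning tasks over the same channel uses. The edge server (ES) separates the aggregated gradients with M-Turbo-CS, a multi-task version of Turbo-CS [2]. The authors in [1] report an $N$-fold saving over time division multiplexing (TDM). However, their baseline gives each task a slot as long as the entire superimposed transmission. TDM could instead compress each task more heavily and use shorter slots. It is therefore natural to ask whether superposition itself gains anything, and how much.

Several earlier works bear on this question. The authors in [3] added inter-task power allocation to OA-FMTL and optimized it numerically. In [4], [5], state evolution was proved for superimposed sources with complex Haar matrices, and Bayes optimality was obtained under the replica ansatz. Graded powers are a classical aid to iterative decoding in multiuser detection [6] and sparse superposition codes [7], [8]. In compressed sensing, the closest work is [9]. It shows that exponential power shaping lets a sequential detector find $k$ nonzeros among $d$ entries from $k+O(k\log d/\log(1+\mathrm{SNR}))$ measurements. That is a sufficient condition, and it gives $O(k)$ only when the SNR grows polynomially with $d$. By contrast, the authors in [10] found that power allocation does not move the noiseless threshold of minimax approximate message passing (AMP). The established way to bring message passing to the information-theoretic threshold is spatial coupling [11]–[13].

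In this letter, we prove three results, each with a converse.

- Theorem 1 identifies the priors for which superposition can beat TDM.
- Theorem 2 gives the exact threshold for sparse tasks. For $N$ identical tasks, each with $k$ nonzeros and single-task threshold $k+\Delta$, it is $Nk+\Delta$ rather than $N(k+\Delta)$. As a corollary, a single vector sent at $N$ power levels approaches the information-theoretic threshold exponentially fast in $N$, without spatial coupling.
- Theorem 3 determines the optimal noise amplification up to constants. A polynomial power profile attains it.

## II. System Model

### A. Superposition and Time Division

We consider one communication round. After channel inversion and over-the-air summation as in [1], [3], the ES observes

$$
\mathbf y=\sum_{n=1}^N\sqrt{p_n}\,\mathbf A_n\mathbf g_n+\sigma\mathbf w\in\mathbb R^m, \tag{1}
$$

where $m$ is the number of real channel uses and $\mathbf w$ is standard Gaussian. The aggregated gradient $\mathbf g_n$ has $d_n$ i.i.d. entries distributed as $X_n$, and is padded with zeros to a transform length $D_n\ge\max\{d_n,m\}$. The setting of [1] is $D_n=d_n$, and padding only serves to allow $m>d_n$.

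The matrix $\mathbf A_n=\mathbf S_n\mathbf O_n$ consists of $m$ rows of a Haar orthogonal $D_n\times D_n$ matrix $\mathbf O_n$. This is the usual random model for the partial DCT of [1]; we prove nothing about the DCT itself. Gradients, matrices and noise are mutually independent. The ES knows the priors, matrices and powers.

We write $\omega_n=d_n/D_n$ and call $e_n=p_nm/D_n>0$ the *gain* of task $n$. The expected signal energy is $\sum_n e_nd_nv_n$, where $v_n=\operatorname{var}X_n$. All dimensions grow proportionally with $N$ fixed, so we treat them as positive real numbers.

**Assumption 1.** Each $X_n$ has mean zero and $0<v_n<\infty$. For each $\rho>0$, the posterior mean of $X_n$ given $Y=\sqrt\rho X_n+Z$, with $Z\sim\mathcal N(0,1)$, is Lipschitz in $Y$.

This covers log-concave, bounded and Bernoulli–Gaussian priors. Let $\mathrm{mmse}_n(\rho)=\mathbb E\operatorname{var}[X_n\mid Y]$, and define

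$$
u_n(\rho)=\rho\,\mathrm{mmse}_n(\rho)\in[0,1),\qquad j_n(\rho)=\rho\,(1-\omega_nu_n(\rho)). \tag{2}
$$

We call $u_n$ the *load* of task $n$. Its limit at infinity, when it exists, is the MMSE dimension [14].

Under TDM, task $n$ uses the single-task version of (1) with the same $D_n$, a slot of $m_n$ channel uses, and its own gain. The slots are arbitrary subject to $\sum_nm_n=m$.

### B. The M-Turbo-CS Receiver

Starting from $a_n^0=\omega_nv_n$, the state evolution is

$$
T^i=\sigma^2+\sum_kp_ka_k^i,\qquad \frac1{\rho_n^i}=\frac{T^i}{e_n}-a_n^i,\qquad a_n^{i+1}=\frac1{j_n(\rho_n^i)}-\frac1{\rho_n^i}. \tag{3}
$$

With its variances set by (3), the algorithm of [1] starts from $\boldsymbol\mu_n^0=\mathbf 0$ and computes

$$
\begin{aligned}
\mathbf z^i&=\mathbf y-\sum_k\sqrt{p_k}\mathbf A_k\boldsymbol\mu_k^i, &
\mathbf r_n^i&=\boldsymbol\mu_n^i+\frac{\sqrt{p_n}}{e_n}\mathbf A_n^T\mathbf z^i,\\
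\hat{\mathbf g}_n^i&=\eta_n^i(\mathbf r_n^i), &
\boldsymbol\mu_n^{i+1}&=\frac{\hat{\mathbf g}_n^i-\alpha_n^i\mathbf r_n^i}{1-\alpha_n^i}.
\end{aligned}\tag{4}
$$

Here $\alpha_n^i=\omega_nu_n(\rho_n^i)$. The denoiser $\eta_n^i$ is the entrywise posterior mean for Gaussian noise of variance $1/\rho_n^i$, and is zero on padded entries.

**Lemma 1.** For each $i$ and $n$, $\ \mathbb E\|\hat{\mathbf g}_n^i-\mathbf g_n\|^2/d_n\to\mathrm{mmse}_n(\rho_n^i)$.

*Proof:* This is a real-valued version of results in [4], [5], and we do not claim it as new. Appendix A proves it in the form needed here. ∎

## III. Superposition Versus Time Division

### A. Reduction to One Equation

We first reduce (3) to a scalar equation. The proof below shows that $j_n$ is strictly increasing, so we may define $\phi_n$ by $\phi_n(j_n(\rho))=u_n(\rho)$. If $j_n$ is bounded, then $\omega_n=1$ and $u_n\to1$, and we extend $\phi_n$ continuously by the value $1$.

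**Lemma 2.** As $i\to\infty$, $\rho_n^i$ increases to the value $\rho_n^\star$ given by $j_n(\rho_n^\star)=e_n\theta^\star$, where $\theta^\star$ is the smallest positive root of

$$
L(\theta)+m\sigma^2\theta=m,\qquad L(\theta)\triangleq\sum_nd_n\phi_n(e_n\theta). \tag{5}
$$

*Proof:* Drop the task index and let $V=\rho\operatorname{var}[X\mid Y]=\operatorname{var}[Z\mid Y]$. The identity $\mathrm{mmse}'(\rho)=-\mathbb E[\operatorname{var}[X\mid Y]^2]$ of [15] gives

$$
u=\mathbb EV,\qquad \rho u'=\mathbb EV-\mathbb EV^2. \tag{6}
$$

Hence $j'=1-2\omega u+\omega\mathbb EV^2\ge(1-\omega u)^2=(j/\rho)^2$. So $j$ is strictly increasing, and $1/j-1/\rho$ is nonincreasing with limit $\omega v$ at zero.

Since $p_n\ge e_n$, the quantity $1/\rho_n^i$ is nondecreasing in every $a_k^i$, and $\rho_n^i\le e_n/\sigma^2$. The recursion is thus monotone, and its initial point dominates its range. It therefore converges monotonically to the fixed point with the smallest $\rho_n$.

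At a fixed point, put $\theta=1/T$. Then $j_n(\rho_n)=e_n\theta$ and $\theta p_na_n=(D_n/m)j_na_n=d_nu_n/m$, so the equation for $T$ becomes (5). Conversely, a root of (5) has $d_n\phi_n(e_n\theta)<m\le D_n$. Hence each $e_n\theta$ lies in the range of $j_n$, and the root defines a fixed point. ∎

We write $\mathrm{MSE}_n=\mathrm{mmse}_n(\rho_n^\star)$. For identical tasks with equal gains, dividing (5) by $N$ gives the single-task equation with $m/N$ channel uses. In this symmetric case, superposition and TDM have exactly the same error at the same resources.

### B. The Priors for Which Superposition Can Help

**Lemma 3.** If every $u_n$ is nondecreasing, then the minimum mean-squared error per entry of $\mathbf g_n$ in (1), over all decoders, converges to $\mathrm{MSE}_n$.

*Proof:* See Appendix B, which uses the area argument of [16]. ∎

**Theorem 1.** (a) Suppose every $u_n$ is nondecreasing. For any system (1), there is a TDM system with the same $m$ in which Turbo-CS attains, for every task, the optimal error of (1). Its energy is smaller by

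$$
\frac{\sigma^2}{m-\sum_nU_n}\sum_{n<k}\Big(\sqrt{B_nU_k}-\sqrt{B_kU_n}\Big)^2\ \ge 0, \tag{7}
$$

where $B_n=d_nv_nj_n(\rho_n^\star)$ and $U_n=d_nu_n(\rho_n^\star)$.

(b) Suppose the load of a prior $X$ is not nondecreasing. Then there is a system of two unpadded tasks, with equal length and prior $X$, in which M-Turbo-CS reaches a pair of errors that TDM with Turbo-CS and the same $m$ cannot reach at any energy.

*Proof:* (a) Let $B=\sum B_n$, $U=\sum U_n$ and $\Sigma=\sum\sqrt{B_nU_n}$. By (5), $\theta^\star=(m-U)/(m\sigma^2)$, so superposition uses energy

$$
B/\theta^\star=\sigma^2\Big(B+\frac{BU}{m-U}\Big).
$$

For TDM, choose the slots and gains

$$
m_n=U_n+(m-U)\frac{\sqrt{B_nU_n}}{\Sigma},\qquad e_n'=\frac{\sigma^2m_n\,j_n(\rho_n^\star)}{m_n-U_n}.
$$

Then $\theta=j_n(\rho_n^\star)/e_n'$ solves the single-task version of (5). It is the only root, because $\phi_n$ is nondecreasing. So Turbo-CS reaches $\rho_n^\star$, which by Lemma 3 gives the optimal error of (1). The TDM energy is $\sigma^2(B+\Sigma^2/(m-U))$, and Lagrange's identity for $BU-\Sigma^2$ gives (7).

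(b) Choose $\rho_1$ with $u(\rho_1)<M\triangleq\max_{[0,\rho_1]}u$. Choose $0<c<\min\{M,1-M\}$, and let $\rho_2$ be the first point where $u=c$. For $x\in[0,1]$,

$$
\phi(xj(\rho_1))+\phi(xj(\rho_2))<M+c,
$$

because the first term is below $M$ at $x=1$ and the second is below $c$ for $x<1$. Let $d$ be the common length, and take $m/d$ strictly between the maximum of the left side and $M+c$.

With $e_n=Rj(\rho_n)$ and $R$ large, (5) has no root in $[0,1/R]$. Hence $\rho_n^\star>\rho_n$ for both tasks. Under TDM, (5) forces $du(\rho)<m_n$ for all $\rho$ up to the value reached. Reaching $(\rho_1,\rho_2)$ therefore needs $m_1+m_2>d(M+c)>m$. ∎

For log-concave priors, the Brascamp–Lieb inequality gives $V\le1$, so $u'\ge0$ by (6). Superposition thus never helps Gaussian or Laplacian gradients.

### C. The Exact Threshold for Sparse Gradients

We now take the prior of [1]: $X_n$ is standard Gaussian with probability $\lambda_n\in(0,1)$ and zero otherwise. Any other variance can be absorbed into the gain. The notation $\asymp$ means equality up to positive constant factors.

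**Lemma 4.** Let $u$ be the Bernoulli–Gaussian load with sparsity $\lambda$, and let $f=u-\lambda$.

(a) There is $\rho_c>0$ such that $f<0$ on $[0,\rho_c)$ and $f>0$ on $(\rho_c,\infty)$. The function $f$ has finite total variation, and $f(\rho)\asymp\rho^{-1/2}\log^{3/2}\rho$ as $\rho\to\infty$.

(b) There is a unique $\kappa=\kappa(\lambda)\in(0,1/2)$ with

$$
\int_0^\infty\big(\rho\,\mathrm{mmse}(\rho)-\lambda\big)\rho^{\kappa-1}\,d\rho=0. \tag{8}
$$

(c) As $\lambda\to0$, $\ 1/\kappa\sim2\log(1/\lambda)$.

*Proof:* See Appendix C. ∎

By (a), $u_n$ attains its maximum $\bar u_n\in(\lambda_n,1)$ at some point $\bar\rho_n$. It stays above $\lambda_n$ beyond that point and tends to $\lambda_n$. We define the number of nonzeros and the *overhead* of task $n$ by

$$
k_n=\lambda_nd_n,\qquad \Delta_n=(\bar u_n-\lambda_n)d_n .
$$

We call a gain vector *stable* if every $\mathrm{MSE}_n\to0$ as $\sigma\to0$, that is, if $\theta^\star\to\infty$. This holds exactly when

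$$
L(\theta)<m\quad\text{for all }\theta>0. \tag{9}
$$

Indeed, $L(\theta_0)\ge m$ forces $\theta^\star<\theta_0$. Under (9), any given compact interval contains no root of (5) once $\sigma$ is small.

**Theorem 2.** Order the tasks so that $\Delta_1\ge\dots\ge\Delta_N$. Superposition admits a stable gain vector if and only if

$$
m>m^\star\triangleq\max_{1\le n\le N}\big(k_1+\dots+k_n+\Delta_n\big). \tag{10}
$$

If $m\le m^\star$, then for all gains and all $\sigma$, some task $l$ has $\mathrm{MSE}_l\ge\mathrm{mmse}_l(\bar\rho_l)$. TDM can be made stable if and only if $m>\sum_n(k_n+\Delta_n)$.

*Proof:* For sufficiency, take $e_n=R^{-2n}$. Given $\theta$, let $n$ be the first index with $e_n\theta<R$, or $n=N$ if there is none. Earlier tasks have $e_l\theta\ge R$ and later ones have $e_l\theta<1/R$. Since $\phi_l(\infty)=\lambda_l$ and $\phi_l(0)=0$,

$$
L(\theta)\le k_1+\dots+k_{n-1}+(k_n+\Delta_n)+o(1)
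$$

as $R\to\infty$, uniformly in $\theta$. Thus (9) holds for large $R$.

For necessity, fix any gains and let $n$ attain the maximum in (10). Task $l$ has its peak at $\theta_l=j_l(\bar\rho_l)/e_l$. Among tasks $1,\dots,n$, let $l$ have the largest $\theta_l$. At $\theta_l$, this task contributes $k_l+\Delta_l\ge k_l+\Delta_n$ to $L$. Every other task $l'\le n$ is at or beyond its peak, so it contributes at least $k_{l'}$. Hence $L(\theta_l)\ge m^\star$. If $m\le m^\star$, then $\theta^\star<\theta_l$ and $\rho_l^\star<\bar\rho_l$.

The TDM statement follows by applying the case $N=1$ to each slot. ∎

No decoder can recover the gradients when $m<\sum k_n$, even with the supports revealed. Superposition therefore comes within one task's overhead of this limit.

For identical tasks, the ratio of the TDM threshold to $m^\star$ is $N\bar u/(\bar u+(N-1)\lambda)$. Equation (12) in Appendix C shows that $u(\rho)/\lambda\to\rho$ as $\lambda\to0$, so $\bar u/\lambda\to\infty$ and the ratio tends to $N$. An $N$-fold saving is thus available for very sparse gradients, but for identical tasks it requires unequal gains.

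The theorem also applies to one gradient cut into virtual tasks.

**Corollary 1.** Split a Bernoulli–Gaussian vector of length $d$ into $N$ superimposed blocks. Block lengths and stable gains exist if and only if

$$
\frac md>\delta_N\triangleq\frac{\lambda}{1-(1-\lambda/\bar u)^N}. \tag{11}
$$

*Proof:* Let $q=1-\lambda/\bar u$ and $x_n=m-\lambda(d_1+\dots+d_n)$, with the blocks in decreasing order of length. Condition (10) says that $\bar ud_n<x_{n-1}$ for all $n$, or equivalently $x_n>qx_{n-1}$. It implies $m-\lambda d>q^Nm$, which is (11). Conversely, for $d_n\propto q^{n-1}$, every term in (10) equals $\bar ud_1=\delta_Nd$. ∎

### D. The Price in Noise Amplification

Widely separated gains leave the weak tasks exposed to noise. We now determine how much of this loss is unavoidable.

Consider $N$ tasks with common length $d$ and sparsity $\lambda$, and let $m=Nd(\lambda+\epsilon)$ with $0<\epsilon\le1$. Write $\langle\cdot\rangle$ for the average over tasks, and fix the energy by $\langle e_n\rangle=1$. The *noise amplification* is

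$$
\mathcal S=\lim_{\sigma\to0}\langle\mathrm{MSE}_n\rangle/\sigma^2,
$$

which is infinite for unstable gains. By Theorem 2, stable gains exist exactly when $N\epsilon>\gamma\triangleq\bar u-\lambda$.

**Theorem 3.** Let $\kappa$ be given by (8).

(a) There is $c=c(\lambda)>0$ such that $\mathcal S\ge c\,\epsilon^{-1/\kappa}$ for all $N$, $\epsilon$ and gains.

(b) For each $\zeta>0$ there is $C=C(\lambda,\zeta)$ such that, whenever $N\epsilon\ge\gamma+\zeta$, some gain vector has $\mathcal S\le C\epsilon^{-1/\kappa}$. If $N\epsilon$ exceeds a constant depending only on $\lambda$, one may take

$$
e_n\propto\max\{n,\lfloor N\epsilon/2\rfloor\}^{1/\kappa}.
$$

*Proof:* See Appendix D. ∎

The exponent $1/\kappa$ always exceeds $2$, and it grows like $2\log(1/\lambda)$ for sparse gradients. Taking $N\epsilon=\gamma+\zeta$ shows that operating $\zeta d$ channel uses above the threshold (10) costs a noise amplification of order exactly $N^{1/\kappa}$. The geometric gains used to prove Theorem 2 would cost an amount exponential in $N$.

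## IV. Numerical Examples

The following numbers evaluate the formulas above and are not simulations. For $\lambda=0.4$, the single-task threshold is $\bar u\approx0.59$ [11]. The table lists thresholds in channel uses per gradient entry.

| $N$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| TDM, or identical tasks at equal gains | 0.59 | 0.59 | 0.59 | 0.59 |
| Equal lengths, optimal gains (10) | 0.59 | 0.495 | 0.463 | 0.448 |
| Optimal lengths and gains (11) | 0.59 | 0.446 | 0.414 | 0.404 |

With optimal block lengths, two power levels remove about three quarters of the gap to the information-theoretic value $0.4$.

## V. Conclusion

We compared superposition with time division at equal resources. Superposition can help only when some load $\rho\,\mathrm{mmse}(\rho)$ fails to be nondecreasing. For sparse gradients, graded powers make the tasks pass their load peaks one at a time. This gives the exact threshold (10), at the noise cost determined by (8). The results assume Haar compression and i.i.d. gradient entries, and the converses in Theorems 2 and 3 concern M-Turbo-CS rather than all decoders.

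## Appendix A: Proof of Lemma 1

For use in Appendix B, we also give the ES side information $\mathbf s_n=\sqrt t\,\mathbf g_n+\boldsymbol\xi_n$, where $t\ge0$ and $\boldsymbol\xi_n$ is independent standard Gaussian. The denoisers then condition on $\mathbf s_n$ as well, and remain Lipschitz. We set

$$
\boldsymbol\mu_n^0=\mathbb E[\mathbf g_n\mid\mathbf s_n],\qquad a_n^0=\omega_n\mathrm{mmse}_n(t),\qquad u_n(\rho)=\rho\,\mathrm{mmse}_n(\rho+t).
$$

Lemma 2 holds with the same proof. We show that the limiting error is $\mathrm{mmse}_n(\rho_n^i+t)$, using the conditioning method as in [17].

The errors $\mathbf q_n^i=\boldsymbol\mu_n^i-\mathbf g_n$ and $\mathbf h_n^i=\mathbf r_n^i-\mathbf g_n$ satisfy

$$
\begin{aligned}
\mathbf b_n^i&=\mathbf O_n\mathbf q_n^i, & \mathbf z^i&=\sigma\mathbf w-\sum_k\sqrt{p_k}\mathbf S_k\mathbf b_k^i,\\
\mathbf c_n^i&=\mathbf b_n^i+\frac{\sqrt{p_n}}{e_n}\mathbf S_n^T\mathbf z^i, & \mathbf h_n^i&=\mathbf O_n^T\mathbf c_n^i .
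\end{aligned}
$$

Write $\mathbf x\simeq\mathbf x'$ if $\|\mathbf x-\mathbf x'\|^2/m\to0$ in probability. We reveal the matrix products one at a time and prove the following claim by induction.

*Claim.* Up to $\simeq$, each $\mathbf b_n^i$ and $\mathbf h_n^i$ is a deterministic linear combination of standard Gaussian vectors, with entry variance $a_n^i$ and $1/\rho_n^i$ respectively. These Gaussian vectors are independent of each other and of $(\mathbf g,\boldsymbol\xi,\mathbf w)$. Disjoint families are used for different $n$, and for the $\mathbf b$'s and the $\mathbf h$'s.

Assume the claim for the products revealed so far. By the law of large numbers, all normalized inner products of the vectors computed so far converge to constants. We need three consequences.

First, the average derivative of $\eta_n^i$ tends to $\alpha_n^i$. Stein's lemma therefore shows that each $\mathbf q_n$ is asymptotically orthogonal to each $\mathbf h_n$. For $\mathbf q_n^0$ this follows from independence.

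Second, since $p_nm/(e_nD_n)=1$, each $\mathbf c_n$ is asymptotically orthogonal to each $\mathbf b_n$.

Third, the norms agree with (3). We have $\|\mathbf z^i\|^2/m\to T^i$ and $\|\mathbf c_n^i\|^2/D_n\to a_n^i-2a_n^i+T^i/e_n=1/\rho_n^i$. Dropping indices, both $\|\hat{\mathbf g}-\mathbf g\|^2/D$ and $\mathbf h^T(\hat{\mathbf g}-\mathbf g)/D$ tend to $\alpha/\rho$. Hence

$$
\frac{\|\mathbf q^{i+1}\|^2}{D}\to\frac{\alpha-2\alpha^2+\alpha^2}{\rho(1-\alpha)^2}=a^{i+1}.
$$

Now consider a new product $\mathbf O_n\mathbf q$. The retained earlier products give a constraint $\mathbf O_n[\mathbf Q,\mathbf H]=[\mathbf B,\mathbf C]$, and inductively their normalized Gram matrix has a nonsingular limit. Write $\mathbf q=\mathbf Q\boldsymbol\beta+\mathbf q_\perp$, where $\boldsymbol\beta$ is the limiting regression coefficient. Then $\mathbf q_\perp$ is asymptotically orthogonal to $\mathbf Q$ and $\mathbf H$. Let $\varsigma^2=\lim\|\mathbf q_\perp\|^2/D_n$.

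If $\varsigma=0$, replace $\mathbf q$ by $\mathbf Q\boldsymbol\beta$ and retain nothing. All steps are Lipschitz, so later vectors change only up to $\simeq$.

If $\varsigma>0$, retain the product. Given the past, $\mathbf O_n$ is a uniformly random isometry between the orthogonal complements of $[\mathbf Q,\mathbf H]$ and $[\mathbf B,\mathbf C]$. These have bounded codimension, so $\mathbf O_n\mathbf q\simeq\mathbf B\boldsymbol\beta+\varsigma\mathbf n$ for a fresh standard Gaussian vector $\mathbf n$. The limiting Gram matrix remains nonsingular.

A product $\mathbf O_n^T\mathbf c$ is treated symmetrically. This proves the claim, and with it the convergence of the error in probability. Every squared norm is at most a constant times $m+\|\mathbf g\|^2+\|\boldsymbol\xi\|^2+\|\mathbf w\|^2$, so uniform integrability gives convergence in mean.

The claim also shows that $\mathbf y-(\sigma^2/T^i)\mathbf z^i$ estimates $\mathbf y-\sigma\mathbf w$ with limiting error $\sigma^2(1-\sigma^2/T^i)$ per entry. ∎

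## Appendix B: Proof of Lemma 3

We use the side information of Appendix A. The load $\rho\,\mathrm{mmse}_n(\rho+t)$ is the original load at $\rho+t$ multiplied by $\rho/(\rho+t)$, so it is still nondecreasing. Hence (5) has a unique root. By the implicit function theorem, the fixed point $(\theta,\rho_1,\dots,\rho_N)$ is continuously differentiable in $(\sigma,t)$.

With $\chi(x)=x-1-\log x$, define

$$
\Phi=m\chi(\sigma^2\theta)+\sum_n\Big[d_n\int_t^{t+\rho_n}\mathrm{mmse}_n(r)\,dr-D_n\chi\Big(\frac{e_n\theta}{\rho_n}\Big)\Big].
$$

Its partial derivatives in $\theta$ and $\rho_n$ vanish at the fixed point. Along the fixed point, therefore,

$$
\frac{d\Phi}{d\sigma^{-2}}=m\sigma^2(1-\sigma^2\theta),\qquad \frac{d\Phi}{dt}=\sum_nd_n\big[\mathrm{mmse}_n(\rho_n+t)-\mathrm{mmse}_n(t)\big].
$$

Since $\rho_n\le e_n/\sigma^2$, the loads and the integrals in $\Phi$ are at most $e_n\mathrm{mmse}_n(t)/\sigma^2$. As $\sigma\to\infty$ or $t\to\infty$, they vanish and the arguments of $\chi$ tend to $1$, so $\Phi\to0$. Computing $\Phi$ at $(\sigma_0,0)$ in two ways gives

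$$
\int_0^\infty\sum_nd_n\big[\mathrm{mmse}_n(t)-\mathrm{mmse}_n(\rho_n+t)\big]dt=\int_0^{\sigma_0^{-2}}m\sigma^2(1-\sigma^2\theta)\,d\sigma^{-2},
$$

with $\sigma=\sigma_0$ on the left and $t=0$ on the right.

Let $M_n(t)$ be the optimal error per entry of $\mathbf g_n$ given $(\mathbf y,\mathbf s)$ at noise level $\sigma_0$. Let $M_y(\sigma)$ be the optimal error per entry of $\mathbf y-\sigma\mathbf w$ given $\mathbf y$. Everything is conditioned on the matrices.

The I-MMSE identity [18] states that the derivative in SNR of the mutual information across a Gaussian channel is half the MMSE of its input. Applying it to $I(\mathbf g;\mathbf s)-I(\mathbf g;\mathbf s\mid\mathbf y)\le I(\mathbf g;\mathbf y)$ and letting $t\to\infty$ yields

$$
\int_0^\infty\sum_nd_n\big[\mathrm{mmse}_n(t)-M_n(t)\big]dt\le\int_0^{\sigma_0^{-2}}mM_y\,d\sigma^{-2}.
$$

By Helly's theorem, every subsequence has a further subsequence along which the nonincreasing functions $M_n$ converge pointwise, say to $M_n^\infty$. Appendix A gives

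$$
M_n^\infty(t)\le\mathrm{mmse}_n(\rho_n+t),\qquad \limsup M_y\le\sigma^2(1-\sigma^2\theta).
$$

Divide the integral inequality by $m$ and apply Fatou's lemma to both sides. This is allowed because the left integrand is nonnegative and $M_y$ is bounded. Comparison with the integral identity forces $M_n^\infty(t)=\mathrm{mmse}_n(\rho_n+t)$ for every $n$ and almost every $t$. Since $M_n^\infty(0)\ge M_n^\infty(t)$, letting $t\downarrow0$ gives $M_n^\infty(0)=\mathrm{MSE}_n$. ∎

## Appendix C: Proof of Lemma 4

(a) Let $s=1+\rho$, and let $\varpi(Y)$ be the posterior probability that $X\ne0$. Given $Y$ and $X\neq0$, the variable $X$ has mean $\sqrt\rho Y/s$ and variance $1/s$. Thus $u=\lambda\rho/s+(\rho/s)^2\,\mathbb E[Y^2\varpi(1-\varpi)]$. Substituting the two Gaussian densities of $Y$ gives

$$
\frac{u(\rho)}\lambda=\frac\rho s+\frac{\rho^2}{s^{5/2}}K,\qquad K=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{y^2\,dy}{e^{y^2/(2s)}+e^{(y^2-\tau)/2}}, \tag{12}
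$$

where $\tau=\log s+2\log\frac{1-\lambda}\lambda$. Both terms in the denominator decrease with $\rho$. Hence

$$
P(\rho)\triangleq sf(\rho)=\lambda\big(\rho^2s^{-3/2}K-1\big)
$$

increases strictly from $-\lambda$ to $\infty$. This proves the single sign change.

The integrand in (12) is at most $y^2\min\{1,e^{(\tau-y^2)/2}\}$. So $K\le C(1+\tau)^{3/2}$ for $\tau\ge0$, with $C$ an absolute constant. For fixed $\lambda$ and large $\rho$, the denominator is at most $3$ on $y^2\le\tau$. Thus $K\asymp\log^{3/2}\rho$, which gives the tail of $f$. Finally, integration by parts gives

$$
\int|f'|\le\int \frac{P'}s+\int\frac{|P|}{s^2}\le\lambda+2\int\frac{|P|}{s^2}<\infty .
$$

(b) By (a), $\int_0^\infty f(\rho)(\rho/\rho_c)^x\,d\rho/\rho$ is finite, continuous and strictly increasing for $x\in(0,1/2)$. It tends to $-\infty$ at $0$ because $f(0)=-\lambda$, and to $+\infty$ at $1/2$ because of the tail of $f$.

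(c) Let $\Lambda=\log(1/\lambda)$ and

$$
\nu(d\rho)=\rho s^{-5/2}K\,d\rho=\lambda^{-1}\big(\mathrm{mmse}(\rho)-\lambda/s\big)d\rho .
$$

Then

$$
\frac1\lambda\int_0^\infty f(\rho)\rho^{x-1}d\rho=\int\rho^x\,\nu(d\rho)-\frac{\pi}{\sin\pi x}.
$$

By the I-MMSE identity, $\nu([0,\rho])=2I(\mathbb 1\{X\ne0\};Y)/\lambda$. The total mass of $\nu$ is therefore $2h(\lambda)/\lambda\sim2\Lambda$, where $h$ is the binary entropy in nats.

Take $x=b/\Lambda$ with $b>0$ fixed. We have $\nu([0,1])\le1$, since $\mathrm{mmse}\le\lambda$. On $[1,\Lambda^4]$, $\rho^x\to1$ uniformly. Once $x\le1/4$, the bound on $K$ gives

$$
\int_{\Lambda^4}^\infty\rho^x\nu(d\rho)\le C\int_{\Lambda^4}^\infty\rho^{-5/4}(\Lambda+\log\rho)^{3/2}d\rho=O(\Lambda^{1/2}).
$$

Hence $\lambda^{-1}\int f\rho^{x-1}d\rho=(2-1/b+o(1))\Lambda$. The sign changes at $b=1/2$, so $\kappa\Lambda\to1/2$. ∎

## Appendix D: Proof of Theorem 3

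Constants depend only on $\lambda$ unless stated otherwise.

*Reduction.* For stable gains, (5) gives $\sigma^2\theta^\star\to\epsilon/(\lambda+\epsilon)$. Also, $\mathrm{MSE}_n=u_n(1-\omega_nu_n)/(e_n\theta^\star)$ with $u_n\to\lambda$. Therefore

$$
\mathcal S=\frac{\lambda(\lambda+\epsilon)}{\epsilon}\Big\langle\frac{1-\omega_n\lambda}{e_n}\Big\rangle\asymp\frac{\Gamma}{\epsilon},\qquad \Gamma\triangleq\langle e_n\rangle\langle1/e_n\rangle .
$$

Both $\Gamma$ and stability are invariant under a common rescaling of the gains. With $\psi_n=\phi_n-\lambda$, the stability condition (9) reads

$$
\sum_n\psi_n(e_n\theta)<N\epsilon\quad\text{for all }\theta>0. \tag{13}
$$

We must show that the least $\Gamma$ under (13) is of order $\epsilon^{1-1/\kappa}$.

If $x=j_n(\rho)$, then $x\le\rho\le x/(1-\omega_n\bar u)$, so $\log(\rho/x)\le\omega_n/(1-\bar u)$. Here $\omega_n\le d/m\le1/(N\lambda)$. Moreover, $|\rho u'|\le3$ by (6), since $\mathbb EV^2\le\mathbb EZ^4$. Fix $\beta\in(\kappa,1/2)$. Using also $u(\rho)\le\lambda\rho$ and Lemma 4(a), we obtain, for all $x>0$,

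$$
|\psi_n(x)-f(x)|\le C/N,\qquad \psi_n(x)\le\min\{\gamma,\ Cx-\lambda,\ Cx^{-\beta}\}. \tag{14}
$$

By (8), we may define

$$
G(x)=x^{-\kappa}\int_x^\infty f(\rho)\rho^{\kappa-1}d\rho=-x^{-\kappa}\int_0^xf(\rho)\rho^{\kappa-1}d\rho .
$$

The single sign change of $f$ gives $G>0$, and $f\ge-\lambda$ gives $G\le\lambda/\kappa$. The tail of $f$ gives $G\le C_2f$ beyond some point $x_1$. Consequently, for all $x>0$,

$$
G(x)\le C_2f(x)+C_3\mathbb 1\{x\le x_1\}. \tag{15}
$$

*Proof of (a).* Let the gains be stable with $\langle e_n\rangle=1$, and put $F(\theta)=\langle f(e_n\theta)\rangle$. Stability implies $N\epsilon>\gamma$, so (13) and (14) give $F\le C_1\epsilon$. The bound $u(\rho)\le\lambda\rho$ gives $F(\theta)\le\lambda(\theta-1)$. For $\Theta\ge1$, we use the second bound on $[0,1]$ and the first on $[1,\Theta]$:

$$
\langle G(e_n\Theta)\rangle=-\Theta^{-\kappa}\int_0^\Theta F(\theta)\theta^{\kappa-1}d\theta\ge\frac{\lambda\,\Theta^{-\kappa}}{\kappa(\kappa+1)}-\frac{C_1\epsilon}\kappa .
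$$

Combining this with (15) yields

$$
C_3\big\langle\mathbb 1\{e_n\le x_1/\Theta\}\big\rangle\ge\frac{\lambda\,\Theta^{-\kappa}}{\kappa(\kappa+1)}-C_1\Big(C_2+\frac1\kappa\Big)\epsilon .
$$

Choose $\Theta^{-\kappa}=C_4\epsilon$, with $C_4$ large enough that the right side is at least $C_3\epsilon$. If $C_4\epsilon\le1$, then at least a fraction $\epsilon$ of the tasks have $e_n\le x_1(C_4\epsilon)^{1/\kappa}$. Hence $\Gamma\ge c\,\epsilon^{1-1/\kappa}$. If $C_4\epsilon>1$, the same conclusion follows from $\Gamma\ge1$.

*Proof of (b).* Let $W$ be the total variation of $f$. Comparing a sum with its integral gives, for every $M\ge1$ and $\theta>0$,

$$
\sum_{n=1}^Mf(\theta n^{1/\kappa})\le W+\int_0^Mf(\theta x^{1/\kappa})\,dx=W-\kappa M\,G(\theta M^{1/\kappa})\le W .
$$

By (14), there is then a constant $C_0$ such that

$$
\sum_{n=1}^M\psi_n(\theta n^{1/\kappa})\le C_0\qquad\text{for all }M\le N,\ \theta>0. \tag{16}
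$$

*Case 1: $N\epsilon\ge2C_0+2$.* Let $\ell=\lfloor N\epsilon/2\rfloor$ and $e_n=\max\{n,\ell\}^{1/\kappa}$. Changing one gain changes the sum in (16) by at most $1$. The sum in (13) is thus at most $C_0+\ell<N\epsilon$, and the gains are stable. Moreover, $\langle e_n\rangle\le N^{1/\kappa}$ and $\sum1/e_n\le C\ell^{1-1/\kappa}$. Since $\ell\ge N\epsilon/4$, we get $\Gamma\le C\epsilon^{1-1/\kappa}$.

*Case 2: $\gamma+\zeta\le N\epsilon<2C_0+2$.* Let $J=\min\{N,\lceil C_0/\lambda\rceil\}$. Give the first $N-J$ tasks the gains $n^{1/\kappa}$, and call them strong. Give the remaining, weak tasks the gains $R^{-2},R^{-4},\dots,R^{-2J}$, where $R>1$.

For $\theta\le R$, the weak tasks contribute at most $J(C/R-\lambda)$ to (13). The strong tasks, if there are any, contribute at most $C_0\le J\lambda$. The total is at most $CJ/R$.

For $\theta>R$, the strong tasks contribute at most $CR^{-\beta}\sum_{n\ge1}n^{-\beta/\kappa}$, and this series converges because $\beta>\kappa$. At most one weak task has $e_n\theta\in(1/R,R)$, and it contributes at most $\gamma$. By (14), each other weak task contributes at most $CR^{-\beta}$.

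In both ranges the total is at most $\gamma+C'R^{-\beta}$, which is below $\gamma+\zeta$ for a suitable $R=R(\lambda,\zeta)$. The gains are therefore stable. Finally, $\langle e_n\rangle\le N^{1/\kappa}$, $\sum1/e_n\le C(\lambda,\zeta)$ and $N<(2C_0+2)/\epsilon$. Hence $\Gamma\le C(\lambda,\zeta)\,\epsilon^{1-1/\kappa}$. ∎
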